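# A Feasibility Index for Quasi-Variational Inequalities and a Converse Existence Theorem for Generalized Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanzow and Steck introduced the Feasibility QVI to describe the limit points of an augmented Lagrangian method for quasi-variational inequalities (QVIs). We show that a degree attached to this problem decides which constraints guarantee the existence of solutions. We assume that the constraints are convex in the decision variable, have a compact feasible set and are regular (MFCQ at feasible points suffices). Each component of the strictly feasible set then carries an integer index, and the QVI is solvable for every continuous operator if and only if some index is nonzero. Our main result concerns generalized Nash games in which every player faces at least three rival variables. If all indices vanish, there are polynomial costs, strongly convex in each player's own variable, for which no equilibrium exists. The index condition is therefore necessary and sufficient for existence under all convex costs. The number three cannot be lowered. Under MFCQ, a nonzero index also makes the augmented Lagrangian subproblems solvable for suitable parameters.

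## 1 Introduction

Given maps $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^{2n}\to\mathbb R^m$, put $K(x)=\{y\mid g(y,x)\le0\}$. The quasi-variational inequality (QVI) asks for a point $x\in K(x)$ with

$$F(x)^T(y-x)\ge0\qquad\forall y\in K(x).\tag{1}$$

A closely related problem is the generalized Nash equilibrium problem (GNEP) [4]. Here $x=(x^1,\dots,x^N)$ with $x^\nu\in\mathbb R^{n_\nu}$, and player $\nu$ responds to the rival variables $x^{-\nu}$ by solving

$$\min_{y^\nu}\ \theta_\nu(y^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(y^\nu,x^{-\nu})\le0.\tag{2}$$

A point $x$ is an equilibrium if $x^\nu$ solves (2) for every $\nu$. We call the game *convex* if each $\theta_\nu$ is continuous on $\mathbb R^n$ and convex in $x^\nu$.

The existence theorems of Debreu [3], Rosen [16] and Chan and Pang [1] have a common form: a condition on the constraints alone yields a solution for every operator, or for every convex game. They require that $K$ map a compact convex set continuously into its nonempty subsets, or that the players share a compact convex set. They do not cover problems in which some sets $K(x)$ are empty and the feasible set is nonconvex.

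The augmented Lagrangian method of Kanzow and Steck [13], extended to Banach spaces in [14], can be applied to such problems. Its analysis rests on the *Feasibility QVI*, which under full penalization is the equation

$$\Phi(x):=\tfrac12\nabla_y\|g_+(x,x)\|^2=\nabla_yg(x,x)\,g_+(x,x)=0.\tag{3}$$

Limit points of the method solve (3), and feasible limit points which satisfy a constraint qualification are KKT points of (1). The analysis in [13] presupposes that the subproblems are solvable and that limit points exist.

In this paper, we use (3) to determine which constraints guarantee a solution. Suppose that $g$ is convex in $y$, that the feasible set is compact, and that a regularity condition weaker than MFCQ holds (Assumption 2.1). We attach an integer $\operatorname{ind}C$ to each component $C$ of the strictly feasible set. Under MFCQ, it is the degree of (3) on $C$ after a slight tightening of the constraints. Consider the following statements, the last of which refers to constraints of the form (2).

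1. Some component has nonzero index.
2. The QVI has a solution for every continuous $F$.
3. Every convex game with the given constraints has an equilibrium.

We prove that 1 and 2 are equivalent and imply 3. Our main result, Theorem 4.1, gives the converse: **if $n-n_\nu\ge3$ for every $\nu$, then 3 implies 1.** This dimension condition holds in every game with four or more players. Under it, we construct polynomial costs with exactly $|\operatorname{ind}C|$ equilibria in each component $C$ and no others. For $(n_1,n_2)=(2,3)$, the implication is false.

Degree arguments for the existence of QVI solutions are well established [5, 15]. For a fixed nonconvex set, Cornet and Czarnecki [2] characterized solvability for all vector fields through the Euler characteristic; see also [17]. The equivalence of 1 and 2 is the QVI counterpart of their result, and its proof uses Hopf's classical extension theorem.

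That argument does not apply to games. It produces an arbitrary vector field, whereas a player's best response cannot depend on that player's own variable. Changing a best response near one point therefore changes the game along a whole affine subspace. The closest result we know is due to Govindan and Wilson [6], who remove equilibrium components of index zero from finite games after adding redundant strategies. Here the strategy spaces and constraints stay fixed. Our proof adapts the cancellation idea of Whitney [19] and Wecken [18] and uses a one-dimensional instance of Gromov's convex integration [8]. The counterexample rests on a theorem of Jiang [12].

Section 2 states our assumptions. Section 3 introduces the index and treats general QVIs, and Section 4 proves the converse theorem for games. Section 5 computes the index for several classes of constraints. Section 6 deals with the augmented Lagrangian method, and Section 7 contains final remarks.

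*Notation:* Vector inequalities and the positive part $(\cdot)_+$ are understood componentwise. The columns of $\nabla_yg$ are the partial gradients $\nabla_yg_i$. We write $\operatorname{proj}_K$ for the Euclidean projection, $I$ for the identity, and $\deg(f,U)$ for the Brouwer degree of $f$ on $U$ at the value $0$. "Smooth" means $C^\infty$, and "near a set" means on some neighbourhood of it.

## 2 Preliminaries

To treat both problems at once, we let $g$ consist of $N\ge1$ blocks, so that

$$K(x)=K_1(x)\times\dots\times K_N(x),\qquad K_\nu(x)=\{y^\nu\mid g^\nu(y^\nu,x)\le0\}.$$

A general QVI is the case $N=1$. In a game, $g^\nu$ depends on $x$ only through $x^{-\nu}$. The feasible and strictly feasible sets are

$$X=\{x\mid g(x,x)\le0\},\qquad X^\circ=\{x\mid g(x,x)<0\}.$$

Block $\nu$ is *active* at $x\in X$ if some component of $g^\nu(x^\nu,x)$ vanishes. It is *Slater* at $x$ if $g^\nu(y^\nu,x)<0$ for some $y^\nu$. The following assumption is in force throughout.

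**Assumption 2.1.**

*(a) The function $g$ is continuous and convex in $y$, and $X$ is nonempty and compact.*

*(b) The map $K$ is lower semicontinuous on $X$: if $x^k\to x$ in $X$ and $y\in K(x)$, then there are $y^k\in K(x^k)$ with $y^k\to y$.*

*(c) At each $x\in X\setminus X^\circ$, some block is both active and Slater.*

Conditions (b) and (c) hold if all blocks are Slater at all feasible points. For $g\in C^1$, this is equivalent to MFCQ on $X$ in the sense of [13]: the gradients $\nabla_yg_i(x,x)$ of the active constraints are positively linearly independent. The weaker form above allows a player's feasible set to shrink to a point, as often happens with shared constraints. Nothing is assumed about the sets $K(x)$ at infeasible points.

A *selection* is a continuous map $T:X\to\mathbb R^n$ with $T(x)\in K(x)$. For a continuous operator $F$ and for a convex game, respectively, define

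$$T(x)=\operatorname{proj}_{K(x)}(x-F(x)),\qquad T^\nu(x)=\operatorname*{argmin}_{y^\nu\in K_\nu(x)}\Big\{\theta_\nu(y^\nu,x^{-\nu})+\tfrac12\|y^\nu-x^\nu\|^2\Big\}.\tag{4}$$

Both maps are continuous on $X$ by Assumption 2.1(a), (b) and standard stability results for strongly convex programs [10]. Their fixed points are the solutions of (1) and the equilibria of (2).

**Definition 2.2.** *A selection $b$ is* admissible *if $g^\nu(b^\nu(x),x)<0$ whenever block $\nu$ is Slater at $x$.*

**Lemma 2.3.**

*(a) Admissible selections exist. In a game, $b^\nu$ can be chosen as a continuous function of $x^{-\nu}$ alone.*

*(b) If $b$ is admissible, $T$ is a selection and $t\in(0,1]$, then $tb+(1-t)T$ is admissible.*

*(c) The fixed points of an admissible selection form a compact subset of $X^\circ$.*

*Proof.* (a) Let $z$ be the parameter on which $K_\nu$ depends, that is, $x$ or $x^{-\nu}$. It ranges over a compact set $\Pi_\nu$, namely $X$ or its projection. Since $X$ is compact, $K_\nu$ is lower semicontinuous on $\Pi_\nu$. Hence $p(z)=\operatorname{proj}_{K_\nu(z)}(0)$ is continuous there.

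Let $Y$ be the open set of parameters for which a Slater point exists. By convexity and a partition of unity, there is a continuous map $s$ on $Y$ with $g^\nu(s(z),z)<0$. Put $b^\nu=p$ on $\Pi_\nu\setminus Y$ and

$$b^\nu=p+\frac{\min\{1,\operatorname{dist}(z,Y^c)\}}{1+\|s-p\|}\,(s-p)\quad\text{on }\Pi_\nu\cap Y.$$

This map has the required properties. Part (b) follows from convexity, and (c) from Assumption 2.1(c). □

## 3 The Feasibility Index

Let $C$ be a component of the open set $X^\circ$. Its boundary lies in $X\setminus X^\circ$, where admissible selections have no fixed points.

**Definition 3.1.** *The* feasibility index *of $C$ is $\operatorname{ind}C=\deg(I-b,C)$, where $b$ is any admissible selection.*

By Lemma 2.3, the index does not depend on $b$ and vanishes for all but finitely many components.

**Lemma 3.2.** *If a selection $T$ has no fixed point on $\partial C$, then $\deg(I-T,C)=\operatorname{ind}C$. In particular, if $\operatorname{ind}C\ne0$, every selection has a fixed point in $\overline C$.*

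*Proof.* By Lemma 2.3(b) and (c), the homotopy $I-tb-(1-t)T$ has no zero on $\partial C$ for $t\in(0,1]$. It has none for $t=0$ by assumption. □

**Theorem 3.3.** *Let Assumption 2.1 hold. The QVI (1) is solvable for every continuous $F$ if and only if some component $C$ of $X^\circ$ has nonzero index. In that case, $\overline C$ contains a solution for every continuous $F$. For constraints of the form (2), it also contains an equilibrium of every convex game.*

*Proof.* If $\operatorname{ind}C\ne0$, apply Lemma 3.2 to the maps (4).

Now let all indices vanish, and put $R=I-b$ with $b$ admissible. Only finitely many components contain zeros of $R$. In each of them, choose a compact connected $n$-dimensional submanifold with boundary which contains these zeros in its interior. The degree of $R$ on it is zero. By Hopf's extension theorem [9, Ch. 5], we can change $R$ in its interior to a continuous map without zeros.

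We obtain a continuous map $F$ on $X$ which has no zeros and equals $R$ on $X\setminus X^\circ$. Extend it continuously to $\mathbb R^n$. A solution $x\in X^\circ$ would be an interior point of $K(x)$ and hence a zero of $F$. At $x\in X\setminus X^\circ$, the point $y=b(x)$ gives $F(x)^T(y-x)=-\|R(x)\|^2<0$. Thus (1) has no solution. □

We next relate the index to the Feasibility QVI. Suppose that $g\in C^1$ and that MFCQ holds on $X$. Extend an admissible $b$ continuously to $\mathbb R^n$, and put $R=I-b$. There are $\sigma>0$ and a bounded open set $W\supset X$ such that $g_i(b(x),x)\le-\sigma$ on $\overline W$ for all $i$. Convexity gives

$$\nabla_yg_i(x,x)^TR(x)\ge g_i(x,x)+\sigma\qquad\forall x\in\overline W.\tag{5}$$

**Proposition 3.4.** *Let $g\in C^1$ and let MFCQ hold on $X$.*

*(a) All solutions of (3) in $\overline W$ are feasible. If $U\subset W$ is open and $\partial U\cap X=\emptyset$, then $\deg(\Phi,U)=\sum_{C\subset U}\operatorname{ind}C$.*

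*(b) Let $0<\varepsilon<\sigma$, and let $\Phi_\varepsilon$ be the map (3) for the constraints $g_i+\varepsilon\le0$. Then $\operatorname{ind}C=\deg(\Phi_\varepsilon,C)$.*

*Proof.* By (5), we have $\Phi^TR>0$ on $\overline W\setminus X$ and $\Phi_\varepsilon^TR\ge\varepsilon(\sigma-\varepsilon)>0$ on $\partial C$. Use the linear homotopies to $R$, and note that all zeros of $R$ in $\overline W$ lie in $X^\circ$. □

The components of $X^\circ$ cannot be replaced by those of $X$. For $g(y,x)=x^2(x^2-1)+(2x^2-1)(y-x)$ on $\mathbb R^2$, we have $X=[-1,1]$. The intervals $(-1,0)$ and $(0,1)$ have indices $-1$ and $1$. The total index is zero, yet the QVI is always solvable.

## 4 Generalized Nash Equilibrium Problems

We now consider constraints of the form (2). The following is our main result.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $n-n_\nu\ge3$ for every $\nu$. Then there are polynomial maps $b^\nu$ such that the game with the costs*

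$$\theta_\nu(x)=\tfrac12\|x^\nu-b^\nu(x^{-\nu})\|^2\tag{6}$$

*has exactly $|\operatorname{ind}C|$ equilibria in each component $C$ of $X^\circ$, and no other equilibria. In particular, every convex game with the given constraints has an equilibrium if and only if some component has nonzero index.*

This count is minimal among games with $C^2$ costs whose equilibria are strictly feasible and nondegenerate. Here nondegenerate means that $F=(\nabla_{x^\nu}\theta_\nu)_\nu$ has a nonsingular Jacobian. Indeed, the first map in (4) satisfies $I-T=F$ near each such equilibrium, so Lemma 3.2 applies.

The proof cancels equilibria in pairs. We join two equilibria of opposite sign by an arc, and change the best responses so that all but one of the $n$ scalar equilibrium equations hold along it. Shifting the remaining equation then removes both equilibria. The main difficulty is to do this without creating equilibria elsewhere. The dimension condition is assumed in Sections 4.1–4.3.

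### 4.1 Response Systems

Write $\pi_\nu x=x^{-\nu}$, $\Pi_\nu=\pi_\nu(X)$ and $\Omega_\nu=\pi_\nu(X^\circ)$. The set $\Omega_\nu$ is open, and player $\nu$ is Slater over it. A *response system* is an admissible selection $b$ such that each $b^\nu$ is a continuous function of $x^{-\nu}\in\Pi_\nu$ which is smooth on $\Omega_\nu$. We put

$$R=I-b,\qquad G_\nu=\{x\in X\mid R^\nu(x)=0\},\qquad E=\bigcap_\nu G_\nu\subset X^\circ.$$

The set $E$ consists of the equilibria of the game (6). Note that $\pi_\nu$ is injective on $G_\nu$. Note also that small changes of $b^\nu$ with compact support in $\Omega_\nu$ preserve admissibility.

We call $b$ *regular* if, at each $x\in E$, the Jacobian $R'(x)$ is nonsingular and its first column has a nonzero entry outside the first block. Regular response systems can be obtained in three steps.

1. Take $b$ from Lemma 2.3(a). Approximate $b^\nu$ on $\Omega_\nu$ by a smooth map, with an error that tends to zero at $\partial\Omega_\nu$ and preserves strict feasibility.
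2. Add $\phi_\nu c^\nu$ to $b^\nu$, where $\phi_\nu$ is a smooth cutoff with compact support in $\Omega_\nu$ which equals $1$ near $\pi_\nu(E)$. By Sard's theorem, all zeros are nondegenerate for almost all small $c\in\mathbb R^n$.
3. For each of the finitely many zeros $p$, add a small multiple of $x_1-p_1$, cut off near $\pi_2p$, to one component of $b^2$.

The next lemma allows us to prescribe one player's response along an arc without changing the equilibria.

**Lemma 4.2.** *Let $b$ be a response system, $\nu$ a player and $J\subset\Omega_\nu\setminus\pi_\nu(E)$ a compact smooth arc. Let $\beta$ be smooth near $J$ with $g^\nu(\beta(z),z)<0$ on $J$. Define*

$$S=\big\{\big((1-s)b^\nu(z)+s\beta(z),\,z\big)\ \big|\ z\in J,\ s\in[0,1]\big\},\qquad S_0=S\cap\bigcap_{\mu\ne\nu}G_\mu,$$

*and let $L_\mu\subset G_\mu\setminus S_0$ be compact for $\mu\ne\nu$. Then there is a response system $\tilde b$ with the following properties.*

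*(a) Its zero set is $E$, and $\tilde b^\mu=b^\mu$ near $\pi_\mu(E)$ for all $\mu$.*

*(b) We have $\tilde b^\nu=\beta$ near $J$, and $\tilde b^\nu=b^\nu$ wherever $b^\nu=\beta$.*

*(c) For $\mu\ne\nu$, the difference $\tilde b^\mu-b^\mu$ has compact support in $\Omega_\mu$, vanishes near $\pi_\mu(L_\mu)$, and can be made arbitrarily small in $C^1$.*

*Proof.* By convexity, every point of $S$ is strictly feasible for player $\nu$. At a point of $S_0$, every other player who is Slater is strictly feasible as well. Assumption 2.1(c) therefore gives $S_0\subset X^\circ$.

Since $S_0$ misses $E$, we may assume $E\subset L_\mu$. The compact sets $\pi_\mu(S_0)$ and $\pi_\mu(L_\mu)$ are disjoint, because $\pi_\mu$ is injective on $G_\mu$. Choose a smooth function $\phi_\mu$ with compact support in $\Omega_\mu\setminus\pi_\mu(L_\mu)$ which equals $1$ near $\pi_\mu(S_0)$. For $c=(c^\mu)_{\mu\ne\nu}\in\mathbb R^{n-n_\nu}$, put

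$$\tilde b^\mu=b^\mu+\phi_\mu c^\mu\qquad(\mu\ne\nu).$$

Let $U\subset X^\circ$ be an open neighbourhood of $S_0$ on which all $\phi_\mu\circ\pi_\mu$ equal $1$. On $U$, the new residual satisfies $\pi_\nu\tilde R=\pi_\nu R-c$. The set $\pi_\nu R(S\cap U)$ is a smooth image of a two-dimensional parameter set. Since $n-n_\nu\ge3$, it is a null set. On the compact set $(S\cap X)\setminus U$, the map $\pi_\nu R$ is bounded away from zero. Hence there are arbitrarily small $c$ with

$$\pi_\nu\tilde R\ne0\quad\text{on }S\cap X.\tag{7}$$

For small $c$, the zero set is still $E$, since $R$ is unchanged near $E$ and bounded away from zero on the rest of $X$.

Now let $\chi$ be a smooth cutoff with values in $[0,1]$ which equals $1$ near $J$ and is supported within distance $\varepsilon$ of $J$. Put $\tilde b^\nu=b^\nu+\chi(\beta-b^\nu)$. For small $\varepsilon$, this is admissible by convexity, and $\chi$ vanishes near $\pi_\nu(E)$. The zeros $x\in X$ with $\chi(\pi_\nu x)=0$ are the points of $E$. If zeros with $\chi(\pi_\nu x)>0$ existed for a sequence $\varepsilon\to0$, they would accumulate at a point of $S\cap X$ violating (7). □

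### 4.2 Connecting Two Equilibria

Let $e$ be the first unit vector, which belongs to player 1. Split $R=(r,\hat R)$ into its first scalar component and the remaining $n-1$ components.

The Jacobian $\hat R'$ lies in the affine space $\mathcal A$ of matrices obtained by deleting the first row of $I-A$, where $A\in\mathbb R^{n\times n}$ has zero diagonal blocks. We index the rows of these matrices by $2,\dots,n$, and call the entries outside the diagonal blocks *free*. For $M\in\mathcal A$, define $v(M)\in\mathbb R^n$ by

$$\xi^Tv(M)=\det\begin{pmatrix}\xi^T\\ M\end{pmatrix}\qquad\forall\xi\in\mathbb R^n.$$

Then $Mv(M)=0$, and $v(M)\ne0$ exactly when $M$ has rank $n-1$. Put

$$\mathcal M=\{M\in\mathcal A\mid v(M)\ne0,\ Me\ne0\}.$$

**Lemma 4.3.**

*(a) The set $\mathcal M$ is open, dense and connected in $\mathcal A$.*

*(b) For all $M\in\mathcal M$ and all $\nu$, we have $\pi_\nu v(M)\ne0$.*

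*(c) For each $\xi\ne0$, there is $M\in\mathcal M$ with $\xi^Tv(M)>0$.*

*Proof.* (a) The complement is closed and semialgebraic, so it suffices to show that its codimension is at least two. The equation $Me=0$ has codimension $n-n_1\ge3$.

Suppose that $\ell^TM=0$ with $\ell\ne0$. The support of $\ell$ cannot lie in a single block, because the diagonal blocks come from the identity. Hence every column contains a free entry in a row $i$ with $\ell_i\ne0$. For fixed $\ell$, the $n$ equations $\ell^TM=0$ are therefore independent. The directions $\ell$ form a set of dimension $n-2$, so rank deficiency has codimension at least two.

(b) Let $v=v(M)$ and $\pi_\nu v=0$. The rows of block $\nu$ in $Mv=0$ give $v=0$ if $\nu\ge2$, and $v\in\mathbb Re$ if $\nu=1$. Both are excluded.

(c) The polynomial $\xi^Tv(M)$ is affine in each free entry. Unless it is constant, it takes positive values, and by density it does so on $\mathcal M$. Suppose that it is constant. We test it on matrices $A$ with only the following nonzero entries.

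- $A_{k1}=a$ with $k$ outside the first block. Then $v=e+ae_k$, so $\xi_k=0$.
- $A_{k1}=a$ and $A_{ik}=1$, with $k$ as before and $i\ne1$ in the first block. Then $v=e+ae_k+ae_i$, so $\xi_i=0$.
- $A_{ik}=1$ and $A_{ki}=a$, with $i,k\ge2$ in different blocks. Such indices exist by the dimension condition. Then $v=(1-a)e$, so $\xi_1=0$.

Thus $\xi=0$. □

**Lemma 4.4.** *Let $b$ be regular, and let $p,q\in E$ lie in the same component $C$, with $\det R'(p)>0>\det R'(q)$. Then there are a smooth curve $\gamma:[0,1]\to C$ from $p$ to $q$ and a smooth map $M:[0,1]\to\mathcal M$ such that:*

*(a) $M(t)\gamma'(t)=0$ for all $t$;*

*(b) each $\pi_\nu\circ\gamma$ is an embedding which meets $\pi_\nu(E)$ only at $t=0$ and $t=1$;*

*(c) for $t$ near $0$ and $1$, we have $\hat R(\gamma(t))=0$ and $M(t)=\hat R'(\gamma(t))$; moreover, $(r\circ\gamma)'(0)>0>(r\circ\gamma)'(1)$.*

*Proof.* By regularity, $\hat R'\in\mathcal M$ near $p$ and $q$. Along the integral curves of the field $v(\hat R'(x))$, the map $\hat R$ is constant and $r$ has derivative $\det R'$. Follow this field for a short time forward from $p$ to a point $p'$, and backward from $q$ to a point $q'$. These are the end pieces of $\gamma$, and they satisfy (c).

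To join them, we need a way of correcting $M$. If $\pi_\nu w\ne0$ for all $\nu$, let $M[w]\in\mathcal A$ be the matrix closest to $M$, in the Frobenius norm, which annihilates $w$. It arises by adding to each row of block $\nu$ a multiple of $\pi_\nu w$ in the free entries. It depends smoothly on $M$ and the direction of $w$, and equals $M$ if $Mw=0$. By Lemma 4.3(b), $M[w]$ is defined and lies in $\mathcal M$ if the direction of $w$ is close to that of $v(M)$. This holds uniformly on compact subsets of $\mathcal M$.

By Lemma 4.3(a), (c) and compactness of the unit sphere, there is a smooth $1$-periodic loop $M_0(s)$ in $\mathcal M$ with

$$M_0(0)=\hat R'(p'),\qquad M_0(\tfrac12)=\hat R'(q'),$$

such that the vectors $v(s):=v(M_0(s))$ lie in no closed half-space bounded by a hyperplane through $0$. The function $\xi\mapsto\int_0^1\exp(\xi^Tv(s))\,ds$ is then coercive. At a minimizer $\xi_0$, the weight $h(s)=\exp(\xi_0^Tv(s))>0$ satisfies $\int_0^1hv\,ds=0$. The matrix $\Gamma=\int_0^1vv^T\,ds$ is nonsingular.

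Take a smooth path $\alpha$ in $C$ from $p'$ to $q'$, and put

$$w(t,s)=\big(\Lambda h(s)+v(s)^T\Gamma^{-1}\alpha'(t)\big)\,v(s),$$

with $\Lambda$ so large that the scalar factor is positive. Since $\int_0^1w(t,s)\,ds=\alpha'(t)$, the curves

$$\gamma_k(t)=p'+\int_0^tw\big(\tau,(k+\tfrac12)\tau\big)\,d\tau$$

converge uniformly to $\alpha$ as $k\to\infty$. Add $\psi(t)(q'-\gamma_k(1))$ to $\gamma_k$, where $\psi$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$. For large $k$, the resulting curve runs in $C$ from $p'$ to $q'$. Its direction is uniformly close to that of $v(M(t))$ for $M(t)=M_0((k+\frac12)t)$, with equality at both ends.

Attach the two end pieces and parametrize proportionally to arc length. We obtain a $C^1$ curve $\gamma$ and a continuous map $M$ such that all $\pi_\nu\gamma'(t)$ are nonzero and $M(t)[\gamma'(t)]\in\mathcal M$. These conditions persist under $C^1$-small changes of $\gamma$ and uniformly small changes of $M$. We may thus assume that both maps are smooth, without changing them near $0$ and $1$.

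Near $0$ and $1$, condition (b) already holds, since $\pi_\nu$ is injective on $E$. Each $\pi_\nu\circ\gamma$ is an immersed curve in a space of dimension at least three. By general position [9], a small perturbation which fixes these end portions achieves (b) for all $\nu$. Finally, replace $M(t)$ by $M(t)[\gamma'(t)]$. □

### 4.3 Cancellation

**Lemma 4.5.** *In the setting of Lemma 4.4, there is a regular response system whose zero set is $E\setminus\{p,q\}$ and whose residual agrees with $R$ near this set.*

*Proof.* Take $\gamma$ and $M$ from Lemma 4.4. We also write $\gamma$ for the image of the curve. Choose $\delta>0$ such that $\gamma(t)+se\in X^\circ$ for $|s|\le2\delta$.

*Step 0: The target responses.* We construct smooth maps $\beta^\nu$ near $\pi_\nu\gamma$ with the following properties, where subscripts denote scalar components.

- (T1) $\beta^\nu=b^\nu$ near $\pi_\nu p$ and $\pi_\nu q$.
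- (T2) The functions $x_i-\beta_i$, $i\ge2$, vanish on $\gamma$ and have Jacobian $M(t)$ at $\gamma(t)$.
- (T3) $0<\gamma_1(t)-\beta_1(\pi_1\gamma(t))\le\delta$ for $0<t<1$.

Prolong $\gamma$ and $M$ slightly along the end pieces. A tubular neighbourhood of $\pi_\nu\gamma$ gives a smooth function $\tau=\tau(z)$ with $\tau(\pi_\nu\gamma(t))=t$. Let $\psi$ be a smooth cutoff which equals $1$ near $0$ and $1$. Choose its support so close to these points that Lemma 4.4(c) applies there, with $0<r(\gamma(t))\le\delta$ for $0<t<1$.

For a coordinate $i\ge2$ of player $\nu$, let $-A_i(t)$ be the free part of row $i$ of $M(t)$. Put

$$\begin{aligned}\beta_i(z)&=\psi(\tau)\,b_i(z)+(1-\psi(\tau))\big[\gamma_i(\tau)+A_i(\tau)(z-\pi_\nu\gamma(\tau))\big],\\ \beta_1(z)&=\psi(\tau)\,b_1(z)+(1-\psi(\tau))\big[\gamma_1(\tau)-\delta\big].\end{aligned}$$

Lemma 4.4(a) says that $\gamma_i'=A_i\,\pi_\nu\gamma'$. Along the arc, the first bracket therefore has value $\gamma_i(t)$ and derivative $A_i(t)$. The same is true of $b_i$ on the support of $\psi$. This proves (T2), and (T1) and (T3) are immediate. Each $\beta^\nu$ is strictly feasible for player $\nu$ along the arc.

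By *installing* $\beta^\nu$ we mean applying Lemma 4.2 with $J=\pi_\nu\gamma([a,1-a])$. Here $a>0$ is so small that the current $b^\nu$ already equals $\beta^\nu$ near the rest of the arc. Such an $a$ exists at every stage by (T1) and Lemma 4.2(a). Afterwards, $b^\nu=\beta^\nu$ near all of $\pi_\nu\gamma$, and $E$ is unchanged. We keep writing $b$ and $R$ for the current maps.

*Step 1.* Install $\beta^1$, with all $L_\mu$ empty. By (T3),

$$r(\gamma(t))>0\qquad\text{for }0<t<1.\tag{8}$$

Since $r\circ\gamma$ has simple zeros at $0$ and $1$, property (8) survives $C^1$-small changes of $b^1$ which vanish near $\pi_1(E)$.

*Step 2.* Install $\beta^2,\dots,\beta^N$ in turn. When we treat player $\nu$, the set $S_0$ lies in $G_1\setminus E$, so it misses $\gamma$ by (8). For $2\le\mu<\nu$, we have $\gamma\subset G_\mu$ and can take $L_\mu=\gamma$. The responses installed earlier in this step are then preserved near their arcs. We make the changes of $b^1$ small enough to preserve (8). At the end, $b^\mu=\beta^\mu$ near $\pi_\mu\gamma$ for all $\mu\ge2$.

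*Step 3.* Now $\pi_1R=(R^2,\dots,R^N)$ vanishes on $\gamma$. Its derivative in the direction $e$ is nonzero there, because $M(t)e\ne0$. After decreasing $\delta$, we find $\kappa>0$ with

$$\|\pi_1R(\gamma(t)+se)\|\ge\kappa|s|\qquad\text{for }t\in[0,1],\ |s|\le2\delta.\tag{9}$$

Construct $\beta^1$ for this smaller $\delta$, using the original $b$ in Step 0, and install it. By (8) and (T3), a point of $S$ lying over $\pi_1\gamma(t)$ has first coordinate less than $\gamma_1(t)$. Since $\pi_1\circ\gamma$ is injective, $S$ misses $\gamma$. We can therefore take $L_\mu=\gamma$ for all $\mu\ge2$. The changes of these players' responses vanish along $\gamma$ and are $C^1$-small, so (9) persists with $\kappa/2$ in place of $\kappa$.

We have now achieved

$$\hat R(\gamma(t))=0,\qquad\hat R'(\gamma(t))=M(t),\qquad0\le r(\gamma(t))\le\delta\qquad\forall t\in[0,1].$$

By the implicit function theorem, the set $\{\hat R=0\}$ near $\gamma$ is a smooth curve. It consists of $\gamma$ and two short prolongations beyond $p$ and $q$, on which $r<0$.

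*Step 4.* Let $\chi$ be a smooth cutoff with values in $[0,1]$ which equals $1$ near $\pi_1\gamma$ and is supported within distance $\varepsilon$ of it. Add $2\delta\chi$ to the scalar component $b_1$. For small $\varepsilon$, the modified part of the graph of $b^1$ is close to the points $\gamma(t)+se$ with $-\delta\le s\le2\delta$. Hence the new system is admissible. Moreover, $\chi$ vanishes near $\pi_1(E\setminus\{p,q\})$, so the zeros with $\chi(\pi_1x)=0$ are exactly the points of $E\setminus\{p,q\}$.

Any other zero $x\in X$ satisfies

$$\hat R(x)=0,\qquad r(x)=2\delta\chi(\pi_1x)>0,\tag{10}$$

where $R$ is the residual after Step 3. As $\varepsilon\to0$, such points can accumulate only at points with $\pi_1x=\pi_1\gamma(t)$ for some $t$, $\hat R(x)=0$ and $0\le r(x)\le2\delta$. These have the form $\gamma(t)+se$ with $-\delta\le s\le2\delta$, and (9) forces $s=0$.

For small $\varepsilon$, every solution of (10) therefore lies on the curve described in Step 3. The prolongations are excluded because $r<0$ there. The arc $\gamma$ is excluded because $r\le\delta<2\delta\chi$ there. Thus (10) has no solution. □

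*Proof of Theorem 4.1.* For a regular response system,

$$\operatorname{ind}C=\sum_{x\in E\cap C}\operatorname{sign}\det R'(x).$$

Apply Lemma 4.5 until all zeros within each component have the same sign. Then $E\cap C$ has exactly $|\operatorname{ind}C|$ points.

Choose polynomials $\tilde b^\nu$ which approximate $b^\nu$ uniformly on $\Pi_\nu$ and in $C^1$ near $\pi_\nu(E)$. The equilibria of the corresponding game (6) are the zeros of $x-\operatorname{proj}_{K(x)}\tilde b(x)$ in $X$. This map differs from $R(x)$ by at most $\|\tilde b(x)-b(x)\|$, so its zeros lie near $E$. There it equals $x-\tilde b(x)$, which is $C^1$-close to $R$. Hence there is exactly one equilibrium near each point of $E$. The final assertion follows together with Theorem 3.3. □

### 4.4 Sharpness of the Dimension Condition

If one player faces only two rival variables, equilibria can be forced even though all indices vanish.

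Recall that two fixed points of a map $f$ are *Nielsen equivalent* if they are joined by a path $c$ which is homotopic to $f\circ c$ with fixed endpoints [11]. Jiang [12] proved that a closed disc with two holes $D\subset\mathbb R^2$ has a continuous self-map $f$ with the following properties: every Nielsen class has fixed point index zero, yet every map homotopic to $f$ has a fixed point.

**Theorem 4.6.** *There are smooth constraints for two players with $(n_1,n_2)=(2,3)$ which satisfy Assumption 2.1 and MFCQ on $X$, for which all indices vanish and every convex game has an equilibrium.*

*Proof.* Both properties of Jiang's map are homotopy invariant. We may thus assume that $f(D)\subset\operatorname{int}D$ and that $f$ has finitely many fixed points.

For each pair of distinct equivalent fixed points, choose a connecting path $c_j$ in $\operatorname{int}D$ as in the definition. After a small perturbation, these paths lift to embedded arcs $(c_j(t),s_j(t))$ in $\operatorname{int}D\times[\frac12,1)$ which have their endpoints on the level $s=\frac12$ and otherwise meet neither this level nor each other. Define

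$$H_0(y,\tfrac12)=f(y),\qquad H_0(c_j(t),s_j(t))=c_j(t).$$

As a map into $\operatorname{int}D$, this is homotopic to the restriction of $(y,s)\mapsto f(y)$. By Borsuk's homotopy extension theorem [7], it extends to a map $H_0:D\times[0,1]\to\operatorname{int}D$. Extend it further, continuously, to $\mathbb R^3$.

Let $\delta>0$ be smaller than the distance from $H_0(D\times[0,1])$ to $\partial D$. Choose $\varepsilon\in(0,\delta/4)$ such that $\|H_0(w,s)-H_0(y,s)\|<\delta/4$ whenever $y\in D$, $\|w-y\|\le\varepsilon$ and $s\in[0,1]$. Let $H$ be smooth with $\|H-H_0\|<\varepsilon/2$. Let $\psi$ be smooth with $D=\{\psi\le0\}$ and $\operatorname{int}D=\{\psi<0\}$. Player 1 controls $y\in\mathbb R^2$, player 2 controls $(w,s)\in\mathbb R^3$, and the constraints are

$$\text{player 1: }\ \|y-H(w,s)\|^2\le\varepsilon^2;\qquad\text{player 2: }\ \|w-y\|^2\le\varepsilon^2,\quad s^2\le s,\quad\psi(y)\le0.$$

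If $y\in D$, $(w,s)\in K_2(y)$ and $y'\in K_1(w,s)$, then

$$\|y'-H_0(y,s)\|<\delta,\tag{11}$$

so $y'\in\operatorname{int}D$. In particular, $\psi(y)<0$ on the compact set $X$, and both players are Slater on $X$.

The selection $b(y,w,s)=(H_0(w,s),y,\frac12)$ is admissible. Its fixed points are $(p,p,\frac12)$ with $f(p)=p$. In the coordinates $(y,w-y,s-\frac12)$, the last three components of $I-b$ are the identity. Hence the local degree at such a point is the fixed point index of $p$. The paths $(c_j(t),c_j(t),s_j(t))$ lie in $X^\circ$, so each Nielsen class lies in a single component. Therefore all indices vanish.

Now take a convex game whose costs are strictly convex in the players' own variables. The best responses $B^2(y)=(w(y),s(y))$ on $D$ and $B^1(w,s)$ are continuous. By (11), $B^1\circ B^2$ maps $D$ into $D$ and is linearly homotopic to $y\mapsto H_0(y,s(y))$, which is homotopic to $f$. It therefore has a fixed point, and this gives an equilibrium. For a general convex game, add $\|x^\nu\|^2/k$ to $\theta_\nu$ and let $k\to\infty$, using Assumption 2.1(a), (b). □

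By Theorem 3.3, the same constraints admit a continuous $F$ for which the QVI has no solution. Thus Theorem 4.1 is not a formal consequence of the result for QVIs.

## 5 Special Classes of Constraints

### 5.1 The Classical Case

Suppose that $X$ lies in a compact convex set $D$, and that $K$ is lower semicontinuous on $D$ with $\emptyset\ne K(x)\subset D$. By Michael's selection theorem, an admissible $b$ extends to a continuous map $D\to D$ with values in $K(x)$. The extension has no new fixed points, and its fixed point index is $1$. Hence $\sum_C\operatorname{ind}C=1$. Under Assumption 2.1, the classical hypotheses thus force the total index to equal one.

### 5.2 Moving Sets and Boxes

Let $g(y,x)=q(y-c(x))$, where $c$ is continuous, $q$ is convex and $q(y_0)<0$. Assume that $X$ is compact. Then $b=c+y_0$ is admissible. The QVI is therefore solvable for every continuous $F$ if and only if $\deg(I-c-y_0,C)\ne0$ for some component $C$ of $\{x\mid q(x-c(x))<0\}$.

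For box constraints $\ell(x)\le y\le u(x)$ with continuous bounds, compact $X$ and $\ell<u$ on $X$, the same criterion holds with the map $I-(\ell+u)/2$ and the components of $X^\circ$.

### 5.3 Shared Constraints without Joint Convexity

Let $X=\{x\mid h_i(x)\le0\ \forall i\}$ with nonconstant $C^1$ functions $h_i$, each convex in every block $x^\nu$ separately. Player $\nu$ is subject to all $h_i$ which depend on $x^\nu$. The set $X$ need not be convex.

**Corollary 5.1.** *Suppose that these constraints satisfy Assumption 2.1, that the full gradients $\nabla h_i(x)$ of the active constraints are positively linearly independent at each $x\in X$, and that $n-n_\nu\ge3$ for all $\nu$. Then every convex game has an equilibrium if and only if some component of $X$ has nonzero Euler characteristic.*

*Proof.* By the gradient condition, $X$ is a compact topological manifold with boundary whose interior is $X^\circ$. Its components are the sets $\overline C$. There is also a continuous field $w$ on $X$ with $\nabla h_i^Tw<0$ whenever $h_i$ is active.

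For admissible $b$ and active $h_i$, blockwise convexity gives

$$\nabla h_i(x)^T(b(x)-x)=\sum_\nu\nabla_{x^\nu}h_i(x)^T(b^\nu(x)-x^\nu)\le0.$$

For small $\varepsilon>0$, the field $v=b-I+\varepsilon w$ therefore points strictly inward, and $\deg(-v,C)=\operatorname{ind}C$. For small $t>0$, the map $I+tv$ sends $\overline C$ into $C$ and is homotopic to the identity. By the Lefschetz–Hopf theorem [7], $\operatorname{ind}C$ is the Euler characteristic of $\overline C$. Now apply Theorem 4.1. □

The sufficiency part can also be derived from [2, 17], which yield normalized equilibria in the sense of Rosen. The new part is the necessity, which has to exclude non-normalized equilibria as well.

As an example, let two players choose $x^1,x^2$ in the unit ball of $\mathbb R^d$, $d\ge3$, subject to $(x^1)^Tx^2\ge\frac12$. Their feasible sets are spherical caps which vary continuously over $X$. Player 1 is Slater unless $\|x^2\|=\frac12$, in which case player 2 is active and Slater, and vice versa. The gradient condition holds as well. The projection onto $\{\frac12\le\|x^2\|\le1\}$ has convex fibres and the section $x^1=x^2/\|x^2\|$, so $X$ is homotopy equivalent to $S^{d-1}$. Hence every convex game with these constraints has an equilibrium if and only if $d$ is odd.

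## 6 The Augmented Lagrangian Method

In this section, $g\in C^1$ and MFCQ holds on $X$. We use $R$, $\sigma$ and $W$ from (5). With full penalization, iteration $k$ of [13, Algorithm 3.1] picks $u^k\in[0,u^{\max}]^m$ and computes a zero $x^{k+1}$ of $L_{\rho_k}(\cdot,u^k)$, where

$$L_\rho(x,u)=F(x)+\nabla_yg(x,x)\,(u+\rho g(x,x))_+.$$

It then sets $\lambda^{k+1}=(u^k+\rho_kg(x^{k+1},x^{k+1}))_+$. The parameter $\rho_k$ is increased by a fixed factor unless $\|\min\{-g,\lambda\}\|$ has decreased by a fixed factor. The method stops at a KKT point.

By [13, Theorem 4.2(b)], a limit point $\bar x$ is a KKT point if the gradients $\nabla_yg_i(\bar x,\bar x)$ with $g_i(\bar x,\bar x)\ge0$ are positively linearly independent. By convexity, it then solves (1). The index supplies the existence statements which this result needs.

**Theorem 6.1.** *Let Assumption 2.1 hold with $g\in C^1$ and MFCQ on $X$, and let $F$ be continuous.*

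*(a) Let $U\subset W$ be open with $\partial U\cap X=\emptyset$ and $\sum_{C\subset U}\operatorname{ind}C\ne0$. For every $u^{\max}$ and all sufficiently large $\rho_0$, each subproblem has a zero in $U$, for any choice of $u^k$.*

*(b) Let $\operatorname{ind}C\ne0$. If $u^{\max}>2\max_X|F^TR|/\sigma$, $\rho_0\ge2u^{\max}/\sigma$ and $u^k=(u^{\max},\dots,u^{\max})$, then each subproblem has a zero in $C$.*

*In both cases, if these zeros are used as iterates, the method either stops at a solution or the distance from $x^k$ to the solution set tends to zero.*

*Proof.* (a) As $\rho\to\infty$, we have $L_\rho(\cdot,u)/\rho\to\Phi$ uniformly on compact sets and uniformly in $u\in[0,u^{\max}]^m$. Hence $\deg(L_\rho(\cdot,u),U)=\deg(\Phi,U)\ne0$ for large $\rho$, by Proposition 3.4.

(b) Let $x\in\partial C$ and $\lambda=(u^k+\rho_kg(x,x))_+$. If $\lambda_i>0$, then $g_i(x,x)>-\sigma/2$, and (5) gives $\nabla_yg_i^TR\ge\sigma/2$. At least one constraint is active at $x$, and its multiplier is $u^{\max}$. Thus

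$$L_{\rho_k}(x,u^k)^TR(x)\ge F(x)^TR(x)+u^{\max}\sigma/2>0.$$

The degree of the subproblem on $C$ is therefore $\operatorname{ind}C\ne0$.

In both cases, the computed iterates stay in the compact set $\overline W$. By (5), the gradient condition quoted above holds throughout $\overline W$, so every limit point is a solution. □

Under these assumptions, the method thus has a run approaching the solution set for every continuous $F$ exactly when some index is nonzero. If all indices vanish, Theorem 3.3 gives an $F$ with no solution at all.

The index also bears on a question raised in [13]: when are all solutions of the Feasibility QVI feasible? Suppose that $\Phi(x)^Tx>0$ on the boundary of an open ball $B\supset\overline W$ centred at the origin. Proposition 3.4 gives

$$\deg(\Phi,B\setminus\overline W)=1-\sum_C\operatorname{ind}C.$$

If (3) has no infeasible solution in $B$, the total index is one, and the QVI is solvable for every continuous $F$. If the total index differs from one, infeasible solutions of (3) are unavoidable. In that case, the proof of Theorem 6.1(a) shows that, for every $F$ and large $\rho_0$, each subproblem also has a zero in $B\setminus\overline W$. The method then has a run which stays away from the feasible set.

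## 7 Final Remarks

For regular convex constraints with a compact feasible set, the feasibility index decides whether a QVI is solvable for all continuous operators. It also decides whether a game has an equilibrium for all convex costs, provided that each player faces at least three rival variables. Within this class, no existence theorem whose hypotheses involve only the constraints can go beyond the index condition.

Some questions remain. Assumption 2.1 excludes equality constraints unless they can be eliminated. We have shown that the number three is sharp, but we have not found the criterion for games with fewer rival variables. Finally, Theorem 6.1 guarantees suitable solutions of the subproblems without saying how to compute them efficiently.
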